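# MINIMAX RATES FOR REGRESSION AND FOR THE CONDITIONAL MODE UNDER LEFT TRUNCATION WITH FRACTAL-TYPE REGRESSORS IN A BANACH SPACE

Claude

*Autonomous unpublished manuscript*

Let a regressor take values in a separable infinite dimensional Banach space, with a support covered by $O(h^{-Q})$ balls of radius $h$. For every such space we determine the exponent of the worst-case integrated squared error. For bounded complete responses and a regression function of Hölder order $s>1$, it is $2\sigma/(2\sigma+Q)$ with $\sigma=\min\{s,2,1+Qt\}$. For the best estimator, $t$ is given by the Rademacher type of the space. For the best linear smoother (in the sense of an upper limit), $t$ is given by the Grothendieck numbers, and a multiscale local linear rule attains this exponent. Kernel regression cannot do better than $t=0$. Consequently, local linear regression can improve on the worst-case kernel rate if and only if the space has nontrivial type. We then find the minimax exponent for a nondegenerate conditional mode, when the conditional density is jointly smooth of order $s\ge2$ and an independent left truncation leaves the modal region observable.

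*Keywords:* functional regressors, conditional mode, left truncation, local linear estimator, minimax rate, Rademacher type

*Classification:* 62G08, 62G20, 62R10, 62N99, 46B07

## 1. INTRODUCTION

Nonparametric prediction from a curve starts with the choice of a distance between curves. In the kernel theory of Ferraty and Vieu [12], this choice affects the rates through small ball probabilities and covering numbers. For real regressors, local linear fitting has well known advantages over the kernel method [10], and it was brought to functional data in [3, 4, 11] in the hope of keeping them.

Boudada and Leulmi [5] applied it to the conditional mode of a left truncated response. Their simulations, run with a Hilbertian semi-metric, show a smaller prediction error than for the kernel estimator. Their theorems, however, give the usual kernel bounds. This leaves two questions. For which distances can local linear fitting give a faster rate? And what is the best possible rate for the mode?

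Optimal rates in metric spaces are known for smoothness at most one; see Kpotufe [17] and Meister [22], and Mas [20] for pointwise lower bounds. For higher smoothness, Stone's rate [29] holds on low dimensional subsets of a Euclidean space, with constants depending on the ambient dimension [25]. In Hilbert spaces, Jirak et al. [16] obtain polynomial rates for supersmooth functions, and [1, 19] study minimax rates under product measures. These results do not describe the role of a general norm.

We answer both questions for distances given by a norm, with integrated squared error as the loss and the worst case taken over regressors of covering dimension $Q$. Two indices of the space, $0\le\tau_{\rm lin}\le\tau\le1/2$, govern the answer.

- In regression with complete data, $\tau$ determines the minimax exponent and $\tau_{\rm lin}$ that of linear smoothers. For the uniform norm and the $L^1$ norm, no method beats the kernel rate. In $L^p$ with $p>\max(2,Q)$ and smoothness $s\ge2$, local linear fitting beats the kernel method by a power of $n$, and is itself beaten by a power of $n$.
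- For a nondegenerate mode of a jointly smooth density of order $s\ge2$, the minimax exponent is the smaller of the regression exponent and $2(s-1)/(2s+1+Q)$. An unknown independent truncation does not change it, provided the truncation distribution function is continuous and bounded below near the modes.

Hilbert spaces have $\tau_{\rm lin}=\tau=1/2$, so these distinctions cannot be seen there.

Several ingredients are borrowed. The link between type and the learning of linear functionals is due to Gurvits [15] and to Mendelson and Schechtman [23]. The exponent $1/Q+\tau$ occurs in the entropy of convex hulls [6]. Greedy selection with a determinant bound appears in [8]. Our prediction rules adapt the leave-one-out idea of [14] and progressive mixtures [2, 33]. A gap between linear and nonlinear estimators is classical for Besov classes [9]; here it comes from the geometry of the regressor.

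Section 2 describes the model and the estimators. Section 3 treats regression and Section 4 the conditional mode. Section 5 computes the rates for the usual function spaces. The lemmas are proved in the Appendix.

## 2. MODEL AND ESTIMATION

### 2.1. The space

Let $\mathcal F$ be a real separable infinite dimensional Banach space, with closed unit ball $B$ and dual unit ball $B^*$. A seminorm is handled by taking the quotient and completing it.

The space has *type* $p\in[1,2]$ if $\mathbf E\|\sum\omega_iz_i\|\le C(\sum\|z_i\|^p)^{1/p}$ for all finite families $(z_i)$, where the $\omega_i$ are independent random signs. Its *Grothendieck numbers* are
$$\Gamma_k=\sup\big\{|\det(b_i(z_l))_{i,l\le k}|^{1/k}:\ b_i\in B^*,\ z_l\in B\big\}\le\sqrt k .$$
We call $t\in[0,1/2]$ *admissible* if $\mathcal F$ has type $1/(1-t)$, and *linearly admissible* if $\Gamma_k=O(k^{1/2-t})$. Each set of values is an interval containing $0$. Their suprema are denoted by $\tau$ and $\tau_{\rm lin}$. *Nontrivial type* means $\tau>0$.

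For $s>1$, a function on a convex set belongs to $\Sigma^s(L)$ if its Fréchet derivatives of orders $0,\dots,k=\lceil s\rceil-1$ have norm at most $L$ and the last one is $(s-k)$-Hölder with constant $L$. Given $s$ and $Q>0$, put
$$\alpha=\min(s-1,1),\qquad \sigma(t)=1+\min(\alpha,Qt),\qquad r(t)=\frac{\sigma(t)}{2\sigma(t)+Q}.\tag{1}$$
The regressor $X$ has a law $\nu$ carried by $B$. Positive constants $c,C$ may depend on $\mathcal F$ and on the parameters in the hypotheses, but not on $n$ or on the unknown laws.

### 2.2. Two prediction rules

Suppose we observe $(X_i,Z_i)_{1\le i\le n}$ and want to predict at $X_0=x$. The *pool* $\mathcal S$ is the multiset $\{X_0,\dots,X_n\}$. The cells and models below depend on $\mathcal S$ only, not on its ordering.

For $l\ge0$, choose a maximal subset of $\mathcal S$ with mutual distances greater than $2^{1-l}$. Its elements are the centres of level $l$. For large $l$, every point is a centre. Link each centre of level $l+1$ to a nearest centre of level $l$. The sets of descendants form nested partitions $\mathcal P_l$ of $\mathcal S$, with two properties:

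- each cell of $\mathcal P_l$ lies within $2^{2-l}$ of its centre;
- $\mathcal P_l$ has at most $N_l$ cells whenever $N_l$ balls of radius $2^{-l}$ cover the support of $\nu$.

For a cell $U$ with $|U|$ points, write $\|u\|_U^2=|U|^{-1}\sum_{X_i\in U}u(X_i)^2$.

Let $\mathcal G_j$ be the class of differentiable functions on $B$ such that
$$|u|\le1,\qquad\|Du\|\le2^j,\qquad\|Du(x)-Du(x')\|\le2^{j(1+\alpha)}\|x-x'\|^\alpha .$$
A *model of level $j$* assigns to each $U\in\mathcal P_j$ a set $\mathcal V_U$ of functions on $U$. It has *accuracy* $\epsilon$ if, for every $U$, each $u\in\mathcal G_j$ is within $\epsilon$ of $\mathcal V_U$ in $\|\cdot\|_U$. Its *size* is $\sum_UK_U$, with $K_U$ defined below.

**The local linear rule.** Fix $J\ge j$ and positive numbers $k_j,\dots,k_J$. Let $\bar x$ be the centre of the cell of $\mathcal P_J$ containing $x$. For $j\le l\le J$ and $U'\in\mathcal P_l$, consider the functions
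$$x\mapsto b(x-\bar x)1_{U'}(x),\qquad b\in B^*.$$
They play the part of the locating function of [3, 5]. Select $\lfloor k_l\rfloor$ of them in turn, each as far as possible in $\|\cdot\|_{U'}$ from the span of the preceding ones.

Let $\mathcal V_U$ be spanned by the functions selected for all $U'\subset U$ and by the indicators of the cells of $\mathcal P_J$ in $U$. Put $K_U=\dim\mathcal V_U$. If $X_0\in U$ and $\Pi$ is the matrix of the orthogonal projection onto $\mathcal V_U$, set
$$\widehat Z(X_0)=\sum_{i\ge1,\ X_i\in U}\Pi_{0i}Z_i .\tag{2}$$

**The aggregated rule.** Here each $\mathcal V_U$ is a finite set of functions with values in $[-1,1]$, and $K_U=\ln\#\mathcal V_U$. Given $a,v>0$ and $X_0\in U$, set
$$\widehat Z(X_0)=\frac a{n+1}\sum_{i=0}^n\sum_{\zeta\in\mathcal V_U}\rho_i(\zeta)\zeta(X_0),\tag{3}$$
where the probabilities $\rho_i$ are given by
$$\rho_i(\zeta)\propto\exp\Big\{-\frac1{16v}\sum_{1\le k\le i,\ X_k\in U}(Z_k-a\zeta(X_k))^2\Big\}.$$

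All selections can be made measurable by first rounding the regressors to a countable dense set. A rounding error of at most $4^{-J}$ changes only the constants below.

### 2.3. Truncated data

Let $Y\in[0,1]$ have conditional density $f(y|x)$ and distribution function $F$. Let $T$ be independent of $(X,Y)$, with distribution function $G$. We observe independent triples $(X_i,Y_i,T_i)$ from the law of $(X,Y,T)$ given $Y\ge T$, an event of probability $\mu$. The law $\nu$ is that of $X$ before truncation. The target is
$$\theta(x)=\arg\max_{y\in I}f(y|x),\qquad I=[1/4,3/4].$$

We need $G$ only through $\Omega(y)=G(7/8)/G(y)$ on $[1/8,7/8]$. From the first half of the sample, compute the empirical distribution function $G_n^*$ of the $T_i$ and the proportion $H_n(y)$ of indices with $T_i\le y\le Y_i$. With $\gamma$ as in Section 4, define the following variant of the product-limit estimator [32]:
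$$\Omega_n(y)=\min\Big\{\frac1\gamma,\ \exp\int_{(y,7/8]}\frac{dG_n^*}{\max(H_n,\gamma^2)}\Big\}.$$

Let $\chi$ be a smooth function supported in $(1/8,7/8)$ and equal to $1$ on $I$. Take a compactly supported $C^1$ orthonormal wavelet $\psi$ with more than $s$ vanishing moments [7], and put $\psi_{jk}=\psi(2^j\cdot-k)$ for $j\ge0$. Level $0$ is understood to include the translates of the scaling function.

On the second half of the sample, apply (2) or (3), with a model of level $j$, to the responses
$$Z_i=4^j\psi_{jk}(Y_i)\chi(Y_i)\Omega_n(Y_i).\tag{4}$$
Call the result $\widehat a_{jk}(x)$. The mode estimator is
$$\theta_n(x)\in\arg\max_{y\in I}\phi_n(y,x),\qquad\phi_n(y,x)=\sum_{j=0}^{j_*}\sum_k2^{-j}\widehat a_{jk}(x)\psi_{jk}(y).\tag{5}$$
The tuning parameters are specified in the proofs. They do not depend on $\nu$, $f$ or $G$.

## 3. THE REGRESSION FUNCTION

In this section the data are complete. Fix $A\ge1$, $Q>0$, $s>1$ and $L\ge3$.

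**(H1)** For $0<h\le1$, the support of $\nu$ is covered by at most $Ah^{-Q}$ balls of radius $h$.

**(H2)** $Y\in[0,1]$, and $m(x)=\mathbf E(Y|X=x)$ belongs to $\Sigma^s(L)$ on $B$.

Hypothesis (H1) holds for some $A$ if $\nu(B(x,h))\ge ch^Q$ on the support, as in the fractal case of the small ball condition of [5, 12].

Define
$$R_n=\inf_{\widehat m}\ \sup\ \mathbf E\int(\widehat m-m)^2d\nu,$$
where the supremum is over all laws satisfying (H1) and (H2). Define $R_n^{\rm lin}$ in the same way, with the infimum restricted to *linear smoothers* $\sum_iw_i(x,X_1,\dots,X_n)Y_i$. These include kernel, local linear and local polynomial estimators with any locating functions, provided their tuning does not use the responses.

**Theorem 3.1.**

(i) We have $R_n\ge cn^{-2r(\tau)}$. If $t$ is admissible and $Qt\ne\alpha$, rule (3) has maximal risk at most $Cn^{-2r(t)}$. Hence
$$\lim_{n\to\infty}\frac{\ln R_n}{\ln n}=-2r(\tau).$$

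(ii) If $t$ is linearly admissible and $Qt\ne\alpha$, rule (2) has maximal risk at most $Cn^{-2r(t)}$. Moreover,
$$\limsup_{n\to\infty}\frac{\ln R_n^{\rm lin}}{\ln n}=-2r(\tau_{\rm lin}).$$

(iii) Consider the Nadaraya–Watson estimator with a kernel lying between $c1_{[0,1/2]}$ and $C1_{[0,1]}$, and with $0/0=0$. There is a fixed law satisfying (H1) and (H2) under which its risk is at least $c'n^{-2/(2+Q)}$, for every $n$ and every deterministic bandwidth.

**Corollary 3.2.**

(i) The following are equivalent:

- (a) $\mathcal F$ has nontrivial type;
- (b) $R_n=o(n^{-2/(2+Q)})$;
- (c) the local linear rule (2), suitably tuned, has maximal risk $o(n^{-2/(2+Q)})$.

(ii) Let $s\ge2$ and $Q<2$. Then $R_n^{\rm lin}=O(n^{-(Q+2)/(2Q+2)})$, which is the Hilbert space rate, if and only if $\sup_k\Gamma_k<\infty$.

The last condition characterizes the weak Hilbert spaces of Pisier [27, Chapter 15].

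The proofs rest on the following lemmas.

**Lemma 3.3.** Let $z_1,\dots,z_N\in B$ and $\mathcal L=\{(b(z_i))_{i\le N}:b\in B^*\}$. Equip $\mathbb R^N$ with the norm $(N^{-1}\sum u_i^2)^{1/2}$.

(i) If $t$ is admissible and $k>0$, then $\mathcal L$ lies within $Ck^{-t}$ of a set of at most $e^k$ vectors.

(ii) For an integer $k\ge1$, $\mathcal L$ lies within $\sqrt{e/k}\,\Gamma_k$ of the span of its first $k-1$ greedily selected elements.

**Lemma 3.4.** For $0\le j\le J$ and positive $k_j,\dots,k_J$, put
$$\epsilon=2^{-(J-j)}\Big(2^{-(J-j)\alpha}+\sum_{l=j}^J2^{-(l-j)\alpha}\varphi(k_l)\Big),\qquad K=N_J+\sum_{l=j}^Jk_lN_l .$$

(i) With $\varphi(k)=\Gamma_{\lfloor k\rfloor+1}/\sqrt{\lfloor k\rfloor+1}$, the local linear model has accuracy $C\epsilon$ and size at most $K$.

(ii) With $\varphi(k)=k^{-t}$ and $t$ admissible, there is a finite model of accuracy $C\epsilon$ and size at most $C(J+1)K$.

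(iii) Assume (H1) and $Qt\ne\alpha$. If $t$ is admissible (respectively, linearly admissible), there is a finite (respectively, local linear) model of level $j$ with accuracy $C2^{-(J-j)\sigma(t)}$ and size at most $C2^{JQ}$.

**Lemma 3.5.** Let $(X_i,Z_i)_{0\le i\le n}$ be i.i.d. Suppose that, for some $u\in\mathcal G_j$ and $\eta\ge0$,
$$|\mathbf E(Z|X)-au(X)|\le\eta,\qquad\mathbf E(Z^2|X)\le v,\qquad(a+\eta)(a+\eta+|Z|)\le v.$$
For a model of level $j$ and accuracy $\epsilon$, both rules satisfy, for every $U\in\mathcal P_j$,
$$\mathbf E\big[(\widehat Z(X_0)-au(X_0))^21_U(X_0)\,\big|\,\mathcal S\big]\le\frac C{n+1}\big\{|U|(a^2\epsilon^2+\eta^2)+vK_U\big\}.$$

**Lemma 3.6.** We have $R_n\ge cn^{-2r(\tau)}$.

**Lemma 3.7.** If $\max_{i\le k}\Gamma_i\le C_1\Gamma_k$, then, with $c$ depending on $C_1$,
$$R_n^{\rm lin}\ge c\min\{\Gamma_k^2k^{-1-2/Q},\ k/n\}.$$

*Proof of Theorem 3.1.* We have $m\in L\mathcal G_0$. Apply Lemmas 3.4(iii) and 3.5 with $j=0$, $a=L$, $\eta=0$ and $v=L(L+1)$, and sum over the cells. The risk is at most $C(2^{-2J\sigma(t)}+2^{JQ}/n)$. Choosing $2^{J(2\sigma(t)+Q)}\asymp n$ gives both upper bounds. Let $t$ approach $\tau$ or $\tau_{\rm lin}$, taking $t=0$ if the index is zero. With Lemma 3.6, this proves (i) and the inequality "$\le$" for the upper limit in (ii).

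If $\tau_{\rm lin}=1/2$ or $Q\tau_{\rm lin}\ge\alpha$, the reverse inequality follows from $R_n^{\rm lin}\ge R_n$. Otherwise take $t$ with $\tau_{\rm lin}<t<\min(1/2,\alpha/Q)$. Then $\Gamma_k\ge k^{1/2-t}$ for infinitely many $k$. Replace each such $k$ by an index maximizing $\Gamma_i$ over $i\le k$. The inequality persists and the new indices are unbounded. Lemma 3.7 with $C_1=1$ and $n=\lceil k^{1+2/Q+2t}\rceil$ gives $R_n^{\rm lin}\ge cn^{-2r(t)}$ for infinitely many $n$. Now let $t\downarrow\tau_{\rm lin}$.

Part (iii) is proved in the Appendix. □

*Proof of Corollary 3.2.* (i) Clearly (c) implies (b). Lemma 3.6 shows that (b) implies (a), since $r(0)=1/(2+Q)$.

Under (a), $\Gamma_k=o(\sqrt k)$ by fact (F4) of the Appendix. In Lemma 3.4(i) take $j=0$ and $k_l=2^{(J-l)Q/2}$. The size is $O(2^{JQ})$, and $\epsilon=o(2^{-J})$ by dominated convergence. The risk is therefore at most $C2^{JQ}/n+o(4^{-J})$. Taking $2^{J(2+Q)}\asymp\kappa_nn$, with $\kappa_n\to0$ slowly enough, gives (c).

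(ii) If $(\Gamma_k)$ is bounded, use Theorem 3.1(ii) with $t=1/2$. Otherwise let $k$ run through the indices at which $\Gamma_k$ reaches a new maximum, and put $n=\lceil k^{2+2/Q}/\Gamma_k^2\rceil$. Lemma 3.7 gives
$$R_n^{\rm lin}\ge ck/n\ge c'\,\Gamma_k^{Q/(Q+1)}n^{-(Q+2)/(2Q+2)},$$
and $\Gamma_k\to\infty$ along these indices. □

## 4. THE CONDITIONAL MODE UNDER LEFT TRUNCATION

Fix $s\ge2$, so that $\alpha=1$, together with $L\ge3$ and $0<\gamma\le1/16$.

**(U1)** The map $(y,x)\mapsto f(y|x)$ belongs to $\Sigma^s(L)$ on $[0,1]\times B$, for the norm $|y|+\|x\|$. Each $f(\cdot|x)$ is a probability density with $\int_{7/8}^1f(y|x)\,dy\ge\gamma$.

**(U2)** For $x$ in the support of $\nu$ and $y\in I$,
$$f(\theta(x)|x)-f(y|x)\ge\gamma(y-\theta(x))^2.$$

**(U3)** $G$ is continuous and $G(1/8)\ge\gamma$.

**Remark 4.1.** Hypothesis (U2) is a quantitative form of the uniqueness conditions of [5] for a mode of order two. We do not assume that the support of $T$ starts below that of $Y$. Small responses may thus be entirely unobservable, in which case $f$ need not be identifiable although $\theta$ is.

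### 4.1. Fractal-type regressors

Let $R_n^{\rm mod}$ be the minimax value of $\mathbf E\int(\widehat\theta-\theta)^2d\nu$ under (H1) and (U1)–(U3), for $n\ge2$ observed triples. Put
$$r_0=\frac{s-1}{2s+1+Q}.$$
For $Q=0$ this would be the classical exponent of mode estimation [30].

**Theorem 4.2.** We have $R_n^{\rm mod}\ge cn^{-2\min\{r_0,r(\tau)\}}$. This remains true if $\nu$ is known and $G$ is any fixed known law satisfying (U3).

Suppose that $Qt\ne1$ and that $t$ is admissible (respectively, linearly admissible). Then the estimator (5) built on rule (3) (respectively, rule (2)) has maximal risk at most
$$Cn^{-2\min\{r_0,r(t)\}},$$
with an additional factor $\ln^2n$ if $r(t)=r_0$. In particular,
$$\lim_{n\to\infty}\frac{\ln R_n^{\rm mod}}{\ln n}=-2\min\{r_0,r(\tau)\}.$$

The proof uses two more lemmas.

**Lemma 4.3.** Assume (U1)–(U3). Suppose that the model of level $j$ has accuracy $\epsilon_j$ and size at most $K_j$, where $\epsilon_j$ and $K_j\ge1$ are deterministic. In (3), take $a=C2^{-j(s-1)}$ and $v=C'8^j$ with suitable constants. Then
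$$\Big(\mathbf E\int(\theta_n-\theta)^2d\nu\Big)^{1/2}\le C2^{-j_*(s-1)}+C\sum_{j=0}^{j_*}\Big(2^{-j(s-1)}\epsilon_j+\sqrt{8^jK_j/n}\Big).$$

**Lemma 4.4.** The lower bound of Theorem 4.2 holds.

*Proof of Theorem 4.2.* Put $n_j=n2^{-j(2s+1+Q)}$, and let $j_*$ be the last index with $n_j\ge1$. At level $j$, use Lemma 3.4(iii) with $J\ge j$ such that $2^{(J-j)(2\sigma(t)+Q)}\asymp n_j$. The $j$th term in Lemma 4.3 is at most
$$C2^{-j(s-1)}\Big(2^{-(J-j)\sigma(t)}+\sqrt{2^{(J-j)Q}/n_j}\Big)\le Cn^{-r(t)}2^{j(2s+1+Q)(r(t)-r_0)}.$$
This is a geometric progression with first term of order $n^{-r(t)}$ and last term of order $n^{-r_0}$. It has $O(\ln n)$ terms, and its ratio equals one only if $r(t)=r_0$. Also $2^{-j_*(s-1)}\asymp n^{-r_0}$. The upper bounds follow. Lemma 4.4 and $t\to\tau$ give the limit. □

### 4.2. Regressors of exponential entropy

For larger supports, such as smoothness balls of curves, only the presence of nontrivial type matters. Fix $\varrho>0$.

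**(H1′)** For $0<h\le1$, the support of $\nu$ is covered by at most $\exp(Ah^{-\varrho})$ balls of radius $h$.

**Theorem 4.5.** Let $s>3$. Under (H1′) and (U1)–(U3), the minimax risk for the mode has exact order $(\ln n)^{-4/\varrho}$ if $\tau>0$, and $(\ln n)^{-2/\varrho}$ if $\tau=0$.

*Proof.* If $\tau>0$, take an admissible $t>0$ and put $\sigma=2$. Otherwise take $t=0$ and $\sigma=1$. Let $J=j_*$ be the largest integer with $\exp(A2^{J\varrho})\le n^{1/4}$, so that $2^{-J}\asymp(\ln n)^{-1/\varrho}$.

Lemma 3.4(ii) with $k_l=n^{1/4}$ gives $\epsilon_j\le C2^{-(J-j)\sigma}$ and $K_j\le C\sqrt n\ln^2n$. Since $s-1>\sigma$, the bound of Lemma 4.3 is $O(2^{-J\sigma})$. The lower bound is proved together with Lemma 4.4. □

## 5. EXAMPLES

For $1\le p<\infty$, the best type of $L^p[0,1]$ is $\min(p,2)$, and it is attained. By (F4), $\Gamma_k\le k^{|1/2-1/p|}$. Equality holds when $k$ is a power of two. To see this, work in an isometric copy of $\ell_p^k$. For $p\le2$, take the unit vectors as the $z_l$ and the normalized rows of a Hadamard matrix as the $b_i$. For $p\ge2$, exchange these roles.

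The space $C[0,1]$ contains $\ell_1$, so it has $\tau=0$. In every space, the same Hadamard matrices and (F1) give $\tau_{\rm lin}\le\tau$. We obtain the following table.

| Space | $\tau_{\rm lin}$ | $\tau$ |
|---|---|---|
| $C[0,1]$, $L^1$ | $0$ | $0$ |
| $L^p$, $1<p\le2$ | $1-1/p$ | $1-1/p$ |
| $L^p$, $2<p<\infty$ | $1/p$ | $1/2$ |

**Tab. 1.** The two indices. Semi-metrics given by the $L^p$ norm of a derivative have the indices of $L^p$.

In $L^p$, both indices are attained and Lemma 3.7 applies to every power of two. Hence the regression rates are exact up to constants whenever $Q$ times the relevant index differs from $\alpha$.

For instance, let $Q=1$ and $s\ge2$. In $L^4$, the worst-case kernel risk is at least of order $n^{-2/3}$, while $R_n^{\rm lin}\asymp n^{-5/7}$ and $R_n\asymp n^{-3/4}$. In $C[0,1]$, we have $R_n\asymp n^{-2/3}$.

For the mode, the local linear version of (5) attains the minimax exponent in $C[0,1]$ and in $L^p$ for $1\le p\le2$. Smoothness stops improving the exponent at $s=2+3/Q$ when $\tau=0$, and at $s=3+6/Q$ when $Q\tau\ge1$.

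Changing the norm also changes the meaning of the hypotheses. The table therefore compares methods within a space; it does not rank norms for a given data set.

## CONCLUSION

For smooth targets, covering numbers alone do not determine the worst-case rate. The type of the norm supplies the missing information, both for regression and for a nondegenerate mode under (U1)–(U3). The Grothendieck numbers determine how much of the gain is available to linear smoothers.

The results have limits. The lower bounds specific to kernel estimators and to linear smoothers are proved for regression only. The least favourable regressor laws depend on $n$, except in Theorem 3.1(iii), and a particular law may allow faster rates. In the critical cases, or when an index is not attained, only the exponent is identified. Finally, the tuning uses the parameters of the class, and no computational efficiency is claimed for rule (3).

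## APPENDIX

We use four published results.

**(F1)** (Maurey and Pisier [21].) Let $p=1/(1-\tau)$. For every $M$ there are $z_1,\dots,z_M\in\mathcal F$ such that $\frac12\|\lambda\|_p\le\|\sum\lambda_iz_i\|\le\|\lambda\|_p$ for all $\lambda\in\mathbb R^M$.

**(F2)** (Figiel and Tomczak-Jaegermann [13], Pisier [26].) If $\tau>0$, then for every $M$ there are linear maps $S:\ell_2^M\to\mathcal F$ and $P:\mathcal F\to\ell_2^M$ with $PS=\mathrm{Id}$, $\|S\|\le1$ and $\|P\|\le C$, where $C$ is independent of $M$. For fixed $M$, such maps exist in any $\mathcal F$ with a constant depending on $M$.

**(F3)** (Rudelson and Vershynin [28].) A class of functions *$\epsilon$-shatters* $z_1,\dots,z_k$ if there are levels $y_i$ such that, for each sign vector $\omega$, some member $u$ satisfies $\omega_i(u(z_i)-y_i)\ge\epsilon$ for all $i$. Suppose that, for every $\epsilon>0$, an $\epsilon$-shattered set has at most $C_1\epsilon^{-q}$ points. Then, in $L^2$ of any probability measure, the logarithm of the $\epsilon$-covering number is at most $C_2\epsilon^{-q}$, where $C_2$ depends only on $C_1$ and $q$.

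**(F4)** Let $d_k$ be the supremum of the Banach–Mazur distances from $k$-dimensional subspaces of $\mathcal F$ to $\ell_2^k$. If $\tau>0$, then $d_k=o(\sqrt k)$ (Milman and Wolfson [24]). In $L^p$, $d_k\le k^{|1/2-1/p|}$ (Lewis [18]). Hadamard's inequality on the span of the $z_l$ gives $\Gamma_k\le d_k$.

**Proof of Lemma 3.3.** (i) For $t=0$, use the set $\{0\}$. Let $t>0$. If $B^*$ $\epsilon$-shatters $k$ points $z_i$ of $B$, averaging over the signs gives
$$k\epsilon\le\mathbf E\Big\|\sum\omega_iz_i\Big\|\le Ck^{1-t}.$$
Thus $k\le C\epsilon^{-1/t}$, and (F3) applies with $q=1/t$.

(ii) The set $\mathcal L$ is compact, so the greedy elements exist. Let them come from $b_1,\dots,b_k$, and let $\epsilon_1\ge\dots\ge\epsilon_k$ be their distances to the preceding spans. Their Gram determinant is $\prod\epsilon_i^2$. By the Cauchy–Binet formula,
$$\epsilon_k^{2k}\le N^{-k}\sum_{\#E=k}\det\big(b_i(z_l)\big)_{i\le k,\,l\in E}^2\le\frac{\Gamma_k^{2k}}{k!}\le\Big(\frac ek\Big)^k\Gamma_k^{2k}.$$
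Finally, $\epsilon_k$ is the largest distance from a point of $\mathcal L$ to the span of the first $k-1$ elements. □

**Proof of Lemma 3.4.** Let $u\in\mathcal G_j$. For a cell $U'$ of level $j$, let $b_{U'}$ be the derivative of $u$ at its centre. For a cell of level $l>j$, let $b_{U'}$ be the derivative at its centre minus the derivative at the centre of its parent. In both cases $\|b_{U'}\|\le C2^j2^{-(l-j)\alpha}$. For $x\in\mathcal S$, Taylor's formula and telescoping give
$$u(x)=u(\bar x)+\sum_{l=j}^J\sum_{U'\in\mathcal P_l}b_{U'}(x-\bar x)1_{U'}(x)+O\big(2^{-(J-j)(1+\alpha)}\big).\tag{6}$$

Apply Lemma 3.3 in $U'$ to the vectors $2^{J-2}(x-\bar x)\in B$. The corresponding term of (6) is approximated in $\|\cdot\|_{U'}$ with error at most
$$C2^{-(J-j)}2^{-(l-j)\alpha}\varphi(k_l).$$
The approximants lie in the greedy span of dimension at most $k_l$, or in a set of at most $e^{k_l}$ functions. Neither depends on $u$. Cells of one level are disjoint, so their combined error in $\|\cdot\|_U$ obeys the same bound for each $U\in\mathcal P_j$. Summing over $l$ proves (i).

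For (ii), let $N_l(U)$ count the cells of level $l$ in $U$. We have shown that $\mathcal G_j$, restricted to $U$, lies within $C\epsilon$ of a union of at most $\exp\sum_lk_lN_l(U)$ affine spaces of dimension $N_J(U)$. Only their points of norm at most $1+C\epsilon$ are needed.

A Euclidean ball of radius $R$ in dimension $d$ is covered by $(1+2R/\epsilon)^d$ balls of radius $\epsilon$. Since $\epsilon\ge4^{-J}$, this gives the size stated in (ii). Clipping the functions to $[-1,1]$ does not increase the errors.

For (iii), we have $\varphi(k)\le Ck^{-t}$ in both cases. Put $\vartheta=|\alpha-Qt|>0$ and
$$k_l=2^{(J-l)Q-\vartheta\lambda_l},\qquad\lambda_l=\begin{cases}l-j&\text{if }\alpha>Qt,\\ J-l&\text{if }\alpha<Qt.\end{cases}$$
Then $K\le C2^{JQ}$ and
$$2^{-(l-j)\alpha}k_l^{-t}=2^{-(J-j)\min(\alpha,Qt)}\,2^{-\vartheta(1-t)\lambda_l}.$$
The last factor is summable. Hence the approximation error is at most $\delta_J=C_02^{-(J-j)\sigma(t)}$ for some $C_0\ge1$. This settles the local linear case.

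For finite models we remove the factor $J+1$ by induction. Let $\mathcal C_J(U)$ be the covering number of $\mathcal G_j$ in $\|\cdot\|_U$ at radius $2\delta_J$, so that $\mathcal C_j(U)=1$. Consider a ball of radius $2\delta_{J-1}\le8\delta_J$. The members of $\mathcal G_j$ in it are within $\delta_J$ of points of the above affine spaces lying in the concentric ball of radius $9\delta_J$. Each such section is covered by $19^{N_J(U)}$ balls of radius $\delta_J$. Therefore
$$\sum_U\ln\mathcal C_J(U)\le\sum_U\ln\mathcal C_{J-1}(U)+C2^{JQ}.$$
Summing this geometric series completes the proof. □

**Proof of Lemma 3.5.** Given $\mathcal S$, the pairs are exchangeable and the model is fixed. For rule (2), the left side therefore equals
$$\frac1{n+1}\mathbf E\Big[\sum_{X_i\in U}\big((\Pi Z)_i-\Pi_{ii}Z_i-au(X_i)\big)^2\,\Big|\,\mathcal S\Big].$$
Condition on all the regressors. The total squared bias of $\Pi Z$ is at most $|U|(a\epsilon+\eta)^2$. Its total variance is at most $v\operatorname{tr}\Pi=vK_U$. The diagonal terms contribute at most $v\sum\Pi_{ii}^2\le vK_U$. This proves the claim for (2).

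For rule (3), rename the pair of index $0$ as the pair of index $n+1$. Put $\bar m(X)=\mathbf E(Z|X)$ and $d_\zeta=a\zeta-\bar m$. By Jensen's inequality and exchangeability,
$$\mathbf E[(\widehat Z(X_0)-\bar m(X_0))^21_U(X_0)|\mathcal S]\le\frac{\mathbf E[V|\mathcal S]}{n+1},\qquad V=\sum_{i=0}^n1_U(X_{i+1})\sum_\zeta\rho_i(\zeta)d_\zeta(X_{i+1})^2 .$$

The excess loss $\ell_\zeta=(Z-a\zeta(X))^2-(Z-\bar m(X))^2$ satisfies
$$|\ell_\zeta|\le8v,\qquad\mathbf E(\ell_\zeta|X)=d_\zeta^2,\qquad\mathbf E(\ell_\zeta^2|X)\le8vd_\zeta^2.$$
Put $\lambda=1/(16v)$. The inequality $e^{-z}\le1-z+z^2$ for $|z|\le1$ gives $\mathbf E(e^{-\lambda\ell_\zeta}|X)\le1-\lambda d_\zeta^2/2$.

Let $W_i$ be the average over $\zeta\in\mathcal V_U$ of $\exp(-\lambda\sum_{k\le i,\,X_k\in U}\ell_\zeta(X_k,Z_k))$, with $W_0=1$. Work conditionally on all the regressors. Jensen's inequality applied to each $\ln(W_{i+1}/W_i)$ gives
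$$\mathbf E\ln W_{n+1}\le-\tfrac\lambda2\mathbf EV.$$
Keeping only the element of $\mathcal V_U$ closest to $u$ gives
$$\mathbf E\ln W_{n+1}\ge-K_U-\lambda|U|(a\epsilon+\eta)^2.$$
Hence $\mathbf EV\le32vK_U+2|U|(a\epsilon+\eta)^2$. Since $|\bar m-au|\le\eta$, the lemma follows. □

**Proof of Lemma 3.6.** *Step 1: three cubes.* Let $0<\delta\le1$. We construct points $x_1,\dots,x_M\in B$ and functions $u_\omega$, $\omega\in\{-1,1\}^M$, with $u_\omega(x_i)=a\omega_i$. The law $\nu$ is uniform on these points.

(a) Take $x_i=\delta z_i$ from (F1). The functional $\sum\lambda_iz_i\mapsto\sum\omega_i\lambda_i$ has norm at most $2M^\tau$. Normalize it and extend it by the Hahn–Banach theorem. This gives $u_\omega\in B^*$ with $a=\delta M^{-\tau}/2$.

(b) If $\tau>0$, use (F2) and take $x_i=\delta Se_i$ and $u_\omega(x)=c\sum\omega_i(Px)_i^2$. These functions and their derivatives are bounded by $1$ on $B$, and $a=c\delta^2$. If $\tau=0$, multiplying the functions in (a) by $\delta$ gives the same conclusion.

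In (a) and (b), one ball covers the points when $h\ge\delta$. Thus (H1) holds if $M\le\delta^{-Q}$, and (H1′) holds if $M\le\exp(\delta^{-\varrho})$.

(c) Let $q=\lceil Q\rceil$ and $M=\lfloor\delta^{-Q}\rfloor$. Take $S,P$ as in (F2) in the fixed dimension $q$. Choose $M$ points $k_i$ in $\{1,\dots,\lceil M^{1/q}\rceil\}^q$. The points $\delta Sk_i$ have bounded norm. Their covering number is at most $M$ for $h\le\delta$, and at most $C\max\{1,M(\delta/h)^q\}$ for $h\ge\delta$. In both cases it is at most $C\max(1,h^{-Q})$. Hence the points $x_i=\kappa\delta Sk_i$ satisfy (H1) for a small constant $\kappa$.

Let $\Theta$ be a smooth function on $\mathbb R^q$, supported in the ball of radius $1/3$, with $\Theta(0)=1$. Put
$$u_\omega(x)=a\sum_i\omega_i\Theta\big(Px/(\kappa\delta)-k_i\big).$$
Then $\|D^lu_\omega\|\le C_la\delta^{-l}$ for each $l\ge0$. With $a=\delta^s$, we get $u_\omega\in\Sigma^s(C)$.

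*Step 2: densities.* Let $\Lambda$ be smooth, odd and supported in $[-1/4,1/4]$, with $y\Lambda(y)\ge0$ and $\Lambda(y)=y$ for $|y|\le1/8$. For $0<g\le1$ and a small $c_0>0$, define on $[0,1]$
$$f_u(y|x)=\frac{13}{12}-\Big(y-\frac12\Big)^2+c_0u(x)\,g\Lambda\Big(\frac{y-1/2}g\Big).\tag{7}$$
For the functions above, this is a probability density bounded below by $1/2$. If $\omega$ and $\omega'$ differ in one coordinate, then
$$\iint\big(\sqrt{f_{u_\omega}}-\sqrt{f_{u_{\omega'}}}\big)^2dy\,d\nu\le Cc_0^2a^2g^3/M.\tag{8}$$

For $g=1$, the regression function is $1/2+c_1u$ with $c_1>0$, and (H2) holds. Assouad's lemma [31, Theorem 2.12] gives $R_n\ge ca^2$ as soon as $na^2\le CM$ and $c_0$ is small enough.

Take $M=\lfloor\delta^{-Q}\rfloor$. The three cubes have $a\asymp\delta^\sigma$ with $\sigma=1+Q\tau$, $2$ and $s$ respectively. The choice $\delta=n^{-1/(2\sigma+Q)}$ gives $R_n\ge cn^{-2\sigma/(2\sigma+Q)}$ in each case. The smallest of the three values of $\sigma$ is $\sigma(\tau)$. □

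**Proof of Lemma 3.7.** Choose a matrix $\mathsf A=(b_i(z_l))_{l,i\le k}$ with $|\det\mathsf A|\ge(\Gamma_k/2)^k$. Let $s_1\ge\dots\ge s_k$ be its singular values, and put $q=\lfloor k/2\rfloor$. The product $s_1^2\cdots s_q^2$ is at most the sum of the squared minors of order $q$, so
$$s_1\cdots s_q\le\binom kq(C_1\Gamma_k)^q.$$
Therefore $(\Gamma_k/2)^k\le2^k(C_1\Gamma_k)^qs_{q+1}^{k-q}$, which gives
$$s_{q+1}\ge\Gamma_k/(16C_1).\tag{9}$$

Let $\delta=k^{-1/Q}$, and let $\nu$ be uniform on the distinct points $\delta z_l$. Use (7) with $g=1$ and $u$ uniform on $\{\pm b_1,\dots,\pm b_k\}$. The conditional variance of $Y$ is bounded below.

Consider a linear smoother with finite risk. Let $W_{ll'}$ be the total weight that its prediction at $\delta z_l$ gives to the $n_{l'}$ observations at $\delta z_{l'}$. The sum of the squared weights of this prediction is at least $\sum_{l'}W_{ll'}^2/n_{l'}$, with $0/0=0$. Put $\overline W=\mathbf EW$. By the Cauchy–Schwarz inequality,
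$$\mathbf E(W_{ll'}^2/n_{l'})\ge(k/n)\overline W_{ll'}^2.$$

Averaging over the sign of $u$ removes the cross term with the constant part of $m$. By Jensen's inequality, the average risk is then at least
$$\frac ck\Big\{\frac{\delta^2}k\|(\mathrm{Id}-\overline W)\mathsf A\|_{\rm HS}^2+\frac kn\|\overline W\|_{\rm HS}^2\Big\}.$$
Compute both Hilbert–Schmidt norms in the basis $(e_i)$ of left singular vectors of $\mathsf A$. Since $\|e_i-\overline We_i\|^2+\|\overline We_i\|^2\ge1/2$, the risk is at least
$$\frac c{2k}\sum_{i=1}^k\min\Big(\frac{\delta^2s_i^2}k,\frac kn\Big).$$
Inequality (9) applies to at least half of the terms, which proves the lemma. □

**Proof of Theorem 3.1(iii).** Fix an integer $q>Q$ and put $\lambda=2^{-q/Q}<1/2$. Let $V=\sum_{l\ge1}\lambda^l\varepsilon_l$, with independent digits $\varepsilon_l$ uniform on $\{0,1\}^q$. Set $X=\kappa SV$, with $S$ as in (F2) in dimension $q$.

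Two points whose digits first differ at rank $l$ are at distance of order $\lambda^l$. Hence $\nu(B(x,h))\le Ch^Q$, and (H1) holds for small $\kappa$. Use (7) with $g=1$ and with $u\in B^*$ such that $u(X)$ is a positive multiple of the first coordinate $V_1$.

For any bandwidth $h$ there are integers $0\le l_0<l_1\le l_0+C$, with $\lambda^{l_1}\ge c\min(h,1)$, such that:

- points within distance $h$ share their first $l_0$ digits;
- points sharing their first $l_1-1$ digits are within distance $h/2$.

Let $k$ be a constant to be chosen. Consider the points $x$ whose digits of ranks $l_0+1,\dots,l_1+k$ have first coordinate zero. They form a set of measure at least $2^{-C-k}$.

For such an $x$, every observation with positive weight has $V_1-V_1(x)\ge-\lambda^{l_1+k}$. Call an observation *good* if it shares its first $l_1-1$ digits with $x$ and its next digit has first coordinate one. A good observation has $V_1-V_1(x)\ge\lambda^{l_1}-\lambda^{l_1+k}$.

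Condition on the number $N$ of observations with positive weight. If $N\ge1$, each of them is good with probability bounded below. The expected total weight of the good ones is therefore at least some $c'>0$ independent of $k$. Choose $k$ with $\lambda^k\le c'/2$. The bias is then at least $c\min(h,1)$, and the noise contributes a variance of at least $c/N$. If $N=0$, the error is $m(x)\ge1/4$.

By Jensen's inequality, the risk is at least
$$c\big\{\min(h,1)^2+(1+Cnh^Q)^{-1}\big\}\ge c''n^{-2/(2+Q)}.\qquad\square$$

**Proof of Lemma 4.3.** Halving the sample changes only the constants.

*Step 1: the truncation weights.* Let $F^*$ and $G^*$ be the distribution functions of the observed $Y$ and $T$. Put $H=G^*-F^*=G(1-F)/\mu$. On $[1/8,7/8]$ we have $H\ge\gamma^2$, and $H$ has total variation at most $2$. Since $dG^*=(1-F)\,dG/\mu$ and $G$ is continuous,
$$\ln\Omega(y)=\int_{(y,7/8]}dG^*/H.$$
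Let $\Delta=\sup_{[1/8,7/8]}|\Omega_n-\Omega|$, so that $\Delta\le1/\gamma$. Integration by parts gives $\Delta\le C(\|H_n-H\|_\infty+\|G_n^*-G^*\|_\infty)$. The Dvoretzky–Kiefer–Wolfowitz inequality then gives $\mathbf E\Delta^2\le C/n$.

*Step 2: the coefficients.* Put $\pi(x)=\int G(y)f(y|x)\,dy$. Then $\pi\in\Sigma^s(L)$ and $\gamma^2\le\pi\le1$. The observed regressor has density $\pi/\mu\ge\gamma^2$ with respect to $\nu$. It thus suffices to bound the error at an independent observed regressor $X_0$.

The observed conditional density is $G(y)f(y|x)/\pi(x)$. Define
$$\phi(y,x)=\chi(y)G(7/8)f(y|x)/\pi(x),\qquad a_{jk}(x)=4^j\int\phi(y,x)\psi_{jk}(y)\,dy.$$
Then $\phi\in\Sigma^s(C)$ on $\mathbb R\times B$, and $\phi=\sum_{j,k}2^{-j}a_{jk}\psi_{jk}$.

As functions of $y$, $\phi$ and $D_x\phi$ have bounded Hölder norms of orders $s$ and $s-1$. The difference $D_x\phi(\cdot,x)-D_x\phi(\cdot,x')$ has Hölder norm of order $s-2$ (the supremum norm if $s=2$) at most $C\|x-x'\|$. The vanishing moments therefore give
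$$a_{jk}\in C2^{-j(s-1)}\mathcal G_j .\tag{10}$$

Given the first half of the sample, the responses (4) satisfy
$$|Z|\le C4^j,\qquad\mathbf E(Z^2|X)\le C8^j,\qquad|\mathbf E(Z|X)-a_{jk}(X)|\le C2^j\Delta .$$
Thus Lemma 3.5 applies with the stated $a$ and $v$, and with $\eta=C2^j\Delta$. Its bound does not depend on $k$.

*Step 3: localization at the mode.* Write $\theta=\theta(X_0)$, $\theta_n=\theta_n(X_0)$ and $e_{jk}=\widehat a_{jk}(X_0)-a_{jk}(X_0)$. By (U2) and the definition of $\theta_n$,
$$\gamma^2(\theta_n-\theta)^2\le(\phi_n-\phi)(\theta_n,X_0)-(\phi_n-\phi)(\theta,X_0).$$
By (10), the part of the series with $j>j_*$ is Lipschitz in $y$ with constant $C2^{-j_*(s-1)}$. Since the wavelets are Lipschitz and compactly supported,
$$2^{-j}|\psi_{jk}(y)-\psi_{jk}(\theta)|\le\frac{C|y-\theta|}{1+|k-2^j\theta|}.$$
For given $j$ and $y$, the left side vanishes for all but a bounded number of $k$. Consequently,
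$$|\theta_n-\theta|\le C2^{-j_*(s-1)}+C\sum_{j\le j_*}E_j,\qquad E_j^2=\sum_k\frac{e_{jk}^2}{(1+|k-2^j\theta|)^2}.\tag{11}$$

Adding the inequalities (U2) at two points $x,x'$ of the support gives
$$2\gamma(\theta(x)-\theta(x'))^2\le\int_{\theta(x')}^{\theta(x)}\big(\partial_yf(y|x)-\partial_yf(y|x')\big)dy\le L|\theta(x)-\theta(x')|\,\|x-x'\|.$$
So $\theta(\cdot)$ is Lipschitz, and $2^j\theta(\cdot)$ varies by at most a constant on each cell $U\in\mathcal P_j$.

On the event $X_0\in U$, the weights in $E_j^2$ are therefore bounded by a sequence depending only on $U$, whose sum is at most $C$. Apply Lemma 3.5 for each $k$ and $U$, and sum. This gives
$$\mathbf EE_j^2\le C\big(4^{-j(s-1)}\epsilon_j^2+4^j\mathbf E\Delta^2+8^jK_j/n\big).$$
By Step 1, the middle term is absorbed by the last. Minkowski's inequality in (11) completes the proof. □

**Proof of Lemma 4.4 and of the lower bound in Theorem 4.5.** Use (7) with cubes (a) and (b) and $g=1$, and with cube (c), $g=\delta$ and $a=\delta^{s-1}$. In the last case, the derivatives of total order $l$ of the perturbation are $O(c_0\delta^{s-l})$. So the perturbation lies in $\Sigma^s(Cc_0)$ in all three cases, and $|u_\omega|\le Cg$.

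For small $c_0$ we have $f_{u_\omega}\ge1/2$ and $\partial_y^2f_{u_\omega}\le-1$. Hence (U1) and (U2) hold. Since $\Lambda$ is the identity near $0$,
$$\theta(x_i)=\tfrac12+\tfrac12c_0a\omega_i .$$

Fix $G$ satisfying (U3). With respect to $\nu(dx)\,dy\,dG(z)$, an observed triple has density proportional to $1_{\{z\le y\}}f_{u_\omega}(y|x)$. The normalizing constant is at least $\gamma^2$. In any normed space,
$$\Big\|\frac w{\|w\|}-\frac{w'}{\|w'\|}\Big\|\le\frac{2\|w-w'\|}{\|w\|}.$$
Apply this in $L^2$ to the square roots of the unnormalized densities. It shows that (8), with a larger constant, also bounds the squared Hellinger distance between neighbouring observed laws. Assouad's lemma then bounds the risk below by $ca^2$ whenever $na^2g^3\le CM$.

Cubes (a) and (b), tuned as in Lemma 3.6, give $cn^{-2r(\tau)}$. Cube (c) with $\delta=n^{-1/(2s+1+Q)}$ gives $cn^{-2r_0}$. This proves Lemma 4.4.

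Under (H1′), take $M=n$ and $\delta=(\ln n)^{-1/\varrho}$. Cube (b) gives the lower bound $c\delta^4$. If $\tau=0$, cube (a) gives $c\delta^2$. □

## REFERENCES

[1] B. Adcock, G. Maier, and R. Parhi: Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805.

[2] J.-Y. Audibert: Fast learning rates in statistical inference through aggregation. Ann. Statist. *37* (2009), 1591–1646.

[3] J. Barrientos-Marin, F. Ferraty, and P. Vieu: Locally modelled regression and functional data. J. Nonparametr. Statist. *22* (2010), 617–632.

[4] A. Berlinet, A. Elamine, and A. Mas: Local linear regression for functional data. Ann. Inst. Statist. Math. *63* (2011), 1047–1075.

[5] H. Boudada and S. Leulmi: Local linear estimation of the conditional mode under left truncation for functional regressors. Kybernetika *59* (2023), 548–574.

[6] B. Carl, I. Kyrezi, and A. Pajor: Metric entropy of convex hulls in Banach spaces. J. London Math. Soc. *60* (1999), 871–896.

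[7] I. Daubechies: Ten Lectures on Wavelets. SIAM, Philadelphia 1992.

[8] R. DeVore, G. Petrova, and P. Wojtaszczyk: Greedy algorithms for reduced bases in Banach spaces. Constr. Approx. *37* (2013), 455–466.

[9] D. L. Donoho and I. M. Johnstone: Minimax estimation via wavelet shrinkage. Ann. Statist. *26* (1998), 879–921.

[10] J. Fan: Design-adaptive nonparametric regression. J. Amer. Statist. Assoc. *87* (1992), 998–1004.

[11] F. Ferraty and S. Nagy: Scalar-on-function local linear regression and beyond. Biometrika *109* (2022), 439–455.

[12] F. Ferraty and P. Vieu: Nonparametric Functional Data Analysis. Springer, New York 2006.

[13] T. Figiel and N. Tomczak-Jaegermann: Projections onto Hilbertian subspaces of Banach spaces. Israel J. Math. *33* (1979), 155–171.

[14] J. Forster and M. K. Warmuth: Relative expected instantaneous loss bounds. J. Comput. System Sci. *64* (2002), 76–102.

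[15] L. Gurvits: A note on a scale-sensitive dimension of linear bounded functionals in Banach spaces. Theoret. Comput. Sci. *261* (2001), 81–90.

[16] M. Jirak, A. Kneip, A. Meister, and M. Pahl: Nonparametric local polynomial regression for functional covariates. arXiv:2504.05819.

[17] S. Kpotufe: k-NN regression adapts to local intrinsic dimension. Adv. Neural Inf. Process. Syst. *24* (2011).

[18] D. R. Lewis: Finite dimensional subspaces of $L_p$. Studia Math. *63* (1978), 207–212.

[19] Y. Liu: Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555.

[20] A. Mas: Lower bound in regression for functional data by representation of small ball probabilities. Electron. J. Statist. *6* (2012), 1745–1778.

[21] B. Maurey and G. Pisier: Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. Studia Math. *58* (1976), 45–90.

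[22] A. Meister: Optimal classification and nonparametric regression for functional data. Bernoulli *22* (2016), 1729–1744.

[23] S. Mendelson and G. Schechtman: The shattering dimension of sets of linear functionals. Ann. Probab. *32* (2004), 1746–1770.

[24] V. D. Milman and H. Wolfson: Minkowski spaces with extremal distance from the Euclidean space. Israel J. Math. *29* (1978), 113–131.

[25] R. Nakada and M. Imaizumi: Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. J. Mach. Learn. Res. *21* (2020), paper 174.

[26] G. Pisier: Holomorphic semi-groups and the geometry of Banach spaces. Ann. of Math. *115* (1982), 375–392.

[27] G. Pisier: The Volume of Convex Bodies and Banach Space Geometry. Cambridge University Press, Cambridge 1989.

[28] M. Rudelson and R. Vershynin: Combinatorics of random processes and sections of convex bodies. Ann. of Math. *164* (2006), 603–648.

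[29] C. J. Stone: Optimal global rates of convergence for nonparametric regression. Ann. Statist. *10* (1982), 1040–1053.

[30] A. B. Tsybakov: Recursive estimation of the mode of a multivariate distribution. Problems Inform. Transmission *26* (1990), 31–37.

[31] A. B. Tsybakov: Introduction to Nonparametric Estimation. Springer, New York 2009.

[32] M. Woodroofe: Estimating a distribution function with truncated data. Ann. Statist. *13* (1985), 163–177.

[33] Y. Yang and A. Barron: Information-theoretic determination of minimax rates of convergence. Ann. Statist. *27* (1999), 1564–1599.
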